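# Soft Recovery by Nuclear Norm Minimization: Exact Overlaps and $n^{2/5}$ Spurious Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what nuclear norm minimization returns when there are too few Gaussian measurements for exact recovery. For each simple singular value of the ground truth, we find the sharp number of measurements at which its atom appears in the solution with a prescribed overlap. For an $n\times n$ matrix of rank one, overlap $\rho$ costs $(9-3\rho-8\sqrt{1-\rho})\,n$ measurements, whereas a soft certificate for it needs $4n/(1-\rho)^2$. We also count the spurious atoms. With order $n$ measurements, the solution has rank $(C+o(1))\,n^{2/5}$, where $C$ is explicit. The spurious atoms have vanishing Frobenius norm, but carry a fixed share of the nuclear norm. The results cover signals of full rank, and the rank law extends to $o(n^2)$ measurements.

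## 1 Introduction

A matrix $X_0=\sum_j\sigma_ju_jv_j^T\in\mathbb R^{p\times n}$ of low rank can be reconstructed from few linear measurements by solving
$$\min\|X\|_*\quad\text{subject to}\quad A(X)=A(X_0).\tag{$\mathcal P_*$}$$
The nuclear norm is the atomic norm generated by the unit matrices of rank one, and the singular value decomposition (SVD) is an atomic decomposition. For Gaussian $A$, it is well understood how large the number $m$ of measurements must be for $X_0$ to solve $(\mathcal P_*)$.

For smaller $m$, a solution $X_*$ may still contain an atom close to a given atom $u_iv_i^T$. Flinth [11] calls this *soft recovery*. He gives a dual certificate which guarantees it, and estimates numerically when that certificate exists for $(\mathcal P_*)$. He also points out that the guarantee gives no control over spurious atoms. We ask about the solution itself.

> When exact recovery fails, which atoms of $X_0$ appear in $X_*$, how accurately, and among how many spurious ones?

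### 1.1 Main Results

We describe Theorem 3.2 in its simplest case: $p=n$, $X_0=u_1v_1^T$ and $m/n\to\delta$. Recovery is exact for $\delta>6$. For $\delta\le1$, every atom of $X_*$ is asymptotically orthogonal to $X_0$. For $1<\delta<6$, put $q=(4-\sqrt{3\delta-2})/3$. The leading singular pair $(u_*,v_*)$ of $X_*$ and the rank of $X_*$ then satisfy
$$|\langle u_*,u_1\rangle\langle v_*,v_1\rangle|\to1-q^2,\qquad \frac{\operatorname{rank}X_*}{n^{2/5}}\to\frac52\Big(\frac8{15\pi}\Big)^{2/5}\Big(\frac{(2-q)^2}2\Big)^{3/5}.$$
The rank thus *increases* with $\delta$, up to about $1.86\,n^{2/5}$, and then drops to one. We also find the limiting profile of the spurious singular values, which are of size $n^{-2/5}$.

The general theorem allows rectangular matrices and any summable sequence of singular values. It also allows signals of growing rank $r=o(n)$, for which the solution has rank of order $r^{3/5}n^{2/5}$. We give three applications:

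- the sharp measurement threshold for each atom and each overlap;
- the exact gap between soft recovery and soft certificates in rank one;
- an estimator of the reconstruction error which uses only $X_*$.

### 1.2 Related work

Exact recovery by $(\mathcal P_*)$ was established in [18], and its threshold was located in [16, 7, 9, 2]. For approximately low-rank signals, [6] bounds the error up to constants.

Precise asymptotics for regularized estimators are available when $m$ is proportional to the ambient dimension $pn$ [19]. In that regime, [10] describes the spectrum of a positive semidefinite nuclear norm estimator, whose rank is then of order $n$. The resulting equations are used heuristically outside that regime in [8]. To our knowledge, neither the overlaps nor the rank have been determined rigorously for $m=o(n^2)$.

A general argument [17] shows that an extreme solution has rank at most $\sqrt{2m}$, which is of order $n^{1/2}$ in the example above. For random semidefinite programs without a planted signal, [1] expresses the law of the rank through multiple integrals. The exponent $2/5$ occurs in the physics literature, for the dimension of the ground state of a vector spin glass [14, 3]. There too it comes from the square-root edge of a random spectrum.

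Our tools are Gordon's inequality [13] in its convex form [20], and results on spiked random matrices [4, 5]. The function $R$ below is the risk of soft thresholding at the bulk edge, studied in [12]. The idea of counting atoms by applying Gordon's inequality to both the primal and the dual problem comes from the analysis of the Lasso in [15]. The new difficulty is that the spurious atoms are invisible at leading order in Frobenius norm, so both problems must be controlled at the finer scale of the spectral edge.

### 1.3 Organization of the Paper

Section 2 fixes the setting and states the random matrix estimates. Section 3 contains the main theorem and its proof, and Section 4 the applications. The lemmas of Section 2 are proved in the Appendix.

## 2 Nuclear Norm Minimization Below the Exact Recovery Threshold

### 2.1 The Setting

Let $p\le n$, $n\to\infty$ and $p/n\to\beta\in(0,1]$. Put $b=1+\sqrt\beta$ and $b_n=1+\sqrt{p/n}$. The matrix of $A:\mathbb R^{p\times n}\to\mathbb R^m$ has independent $N(0,1/n)$ entries; the choice of variance does not affect $(\mathcal P_*)$.

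We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\mathcal B$ for the unit ball of the operator norm $\|\cdot\|_{2\to2}$. Limits of random quantities are in probability. Other estimates on random quantities hold with probability tending to one (w.h.p.).

For $x>\beta^{1/4}$, let
$$y(x)=\sqrt{x^2+1+\beta+\beta/x^2},\qquad s(x)=y(x)-b,$$
and let $s(x)=0$ for $0\le x\le\beta^{1/4}$. Define
$$R(x)=x^2-2xs(x)s'(x)+s(x)^2,\qquad D(x)=\frac{x^2-xs(x)s'(x)}b-s(x).$$
For $\beta=1$ and $x\ge1$, these are
$$s'=1-x^{-2},\qquad R=6-8x^{-1}+3x^{-2},\qquad D=\tfrac12(2-x^{-1})^2.$$

**Lemma 2.1.** *The function $s$ is $C^1$, and $s'$ increases strictly from $0$ to $1$ on $[\beta^{1/4},\infty)$. The function $R$ increases strictly from $0$ to $\delta_c:=2(1+\sqrt\beta+\beta)$. Finally, $D>0$ on $(0,\infty)$.*

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the deterministic matrix $X_0$, padded with zeros.

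**Assumption 2.2.** There are positive integers $r=o(n)$ with $m/(rn)\to\delta>0$. The value $\sigma_1$ is bounded, and the step functions $t\mapsto\sigma_{\lceil rt\rceil}$ converge in $L^1(0,\infty)$ to a function $\bar\sigma$. Moreover,
$$\delta<\delta_c\cdot|\{\bar\sigma>0\}|,$$
where the right side may be infinite.

For a function $f$, write $[f]_\alpha=\int_0^\infty f(\alpha\bar\sigma(t))\,dt$. There are two main examples.

- *Fixed spectrum.* Here $r=1$, and $(\sigma_j)$ is a fixed summable sequence, cut off at $j=p$. Then $[f]_\alpha=\sum_jf(\alpha\sigma_j)$.
- *Growing rank.* Here $X_0$ has $r$ nonzero singular values, say all equal to one. Then $[f]_\alpha=f(\alpha)$.

The last condition in Assumption 2.2 places $m$ below $\delta_c\,n\operatorname{rank}X_0$, the low-rank limit of the exact recovery threshold.

By Lemma 2.1, there is a unique $a>0$ with
$$[R]_a=\delta .$$
We set
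$$d=[D]_a,\qquad\kappa=\frac{2\sqrt2\,\beta^{1/4}}{\pi\sqrt b},\qquad\varepsilon_n=\Big(\frac{15\,d\,r}{4\kappa n}\Big)^{2/5},\qquad k_n=\frac23\kappa n\varepsilon_n^{3/2}=\frac{5\,d\,r}{2\varepsilon_n}.$$
Thus $k_n=\frac52d^{3/5}(4\kappa/15)^{2/5}\,r^{3/5}n^{2/5}$, and $r\ll k_n\ll n$.

### 2.2 Thresholding Near the Spectral Edge

Let $G\in\mathbb R^{p\times n}$ have independent $N(0,1/n)$ entries, and put $Y_\alpha=\alpha X_0+G$. Let $P_\theta$ be the metric projection onto $\theta\mathcal B$, which clips singular values at $\theta$. Then $S_\theta Y=Y-P_\theta Y$ has singular values $(\sigma_j(Y)-\theta)_+$. Both maps are $1$-Lipschitz in Frobenius norm.

We will often use Mirsky's inequality: the $\ell_2$ and $\ell_1$ distances between the singular values of two matrices are at most their Frobenius and nuclear distances, respectively.

**Lemma 2.3.** *The following hold uniformly for $\alpha$ in compact subsets of $(0,\infty)$. For each fixed $t>0$,*
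$$\sigma_{\lceil tk_n\rceil}(Y_\alpha)=b_n-(t^{2/3}+o(1))\,\varepsilon_n.\tag1$$
*For $\theta=b_n-\omega\varepsilon_n$, uniformly in $\omega\in[1/2,2]$,*
$$\sum_j\big(\sigma_j(S_\theta Y_\alpha)-s(\alpha\sigma_j)\big)^2=o(r),\tag2$$
$$\|S_\theta Y_\alpha\|_*=r\big([s]_\alpha+d\,\omega^{5/2}+o(1)\big),\tag3$$
$$\alpha\langle S_\theta Y_\alpha,X_0\rangle=r\big([xss']_\alpha+o(1)\big).\tag4$$

For unit vectors $u,v$, we call $|\langle u,u_i\rangle\langle v,v_i\rangle|$ the *overlap* of $(u,v)$ with the $i$-th atom.

**Lemma 2.4.** *Let the spectrum be fixed, and let $\sigma_i>0$ be simple.*

*(a) We have $|\langle S_bY_a,u_iv_i^T\rangle|\to(ss')(a\sigma_i)$. If $a\sigma_i>\beta^{1/4}$, the $i$-th singular value of $S_bY_a$ stays a positive distance away from the others, and its singular pair has overlap tending to $s'(a\sigma_i)$.*

*(b) For each $\eta>0$ there is $\eta'>0$ such that, w.h.p., all unit $u,v$ with $\langle u,(P_bY_a)v\rangle\ge b-\eta'$ have overlap at most $s'(a\sigma_i)+\eta$.*

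## 3 The Atoms of the Minimizer

We use the following comparison theorem. The version with additional variables is in the appendix of [15].

**Theorem 3.1** ([13, 20]). *Let the matrix $\mathsf A$ and the vectors $g,h$ have independent centered Gaussian entries of equal variance. Let $w=(w',w'')$ and $z=(z',z'')$ range over compact sets, and let $\psi$ be continuous. Put*
$$\Phi=\min_w\max_z\ \langle z',\mathsf Aw'\rangle+\psi(w,z),$$
$$\Phi'=\min_w\max_z\ \|z'\|\langle g,w'\rangle+\|w'\|\langle h,z'\rangle+\psi(w,z).$$
*Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\Phi'\le c)$ for all $c$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\,\mathbb P(\Phi'\ge c)$.*

Let $\operatorname{ov}_i(X)$ be the largest overlap with the $i$-th atom among the singular pairs of $X$ with nonzero singular value. This is our main result.

**Theorem 3.2.** *Under Assumption 2.2, the following hold in probability, uniformly over the solutions $X_*$ of $(\mathcal P_*)$.*

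*(i) The error, the large singular values and the nuclear norm satisfy*
$$\frac{\|X_*-X_0\|^2}r\to\frac\delta{a^2},\qquad\frac1r\sum_j\Big(\sigma_j(X_*)-\frac{s(a\sigma_j)}a\Big)^2\to0,\qquad\frac{\|X_*\|_*}r\to\frac{[s]_a+d}a.$$

*(ii) The rank and the small singular values satisfy*
$$\frac{\operatorname{rank}X_*}{k_n}\to1,\qquad\frac{\sigma_{\lceil tk_n\rceil}(X_*)}{\varepsilon_n}\to\frac{1-t^{2/3}}a\quad\text{for each }t\in(0,1).$$

*(iii) If the spectrum is fixed and $\sigma_i>0$ is simple, then*
$$\operatorname{ov}_i(X_*)\to s'(a\sigma_i),\qquad|\langle X_*,u_iv_i^T\rangle|\to\frac{(ss')(a\sigma_i)}a.$$

The proof passes through two auxiliary problems. Let $h\in\mathbb R^m$ have independent $N(0,1/n)$ entries, independent of $G$. Put $\varrho=\|h\|$, so that $\varrho^2/r\to\delta$. Let
$$M=2\sqrt{\delta r}/a,\qquad\mathcal H=\{H:\|H\|\le M\},\qquad\zeta=r^{1/2}n^{-9/20}.$$
The tolerance $\zeta$ is chosen so that
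$$\sqrt{r/n}\ \ll\ \zeta\ \ll\ k_n\varepsilon_n^2\asymp r^{7/5}n^{-2/5}\ \ll\ r.\tag5$$
Define
$$F(H)=\|X_0+H\|_*+2\big(\varrho\|H\|-\langle G,H\rangle\big)_+,\qquad\varphi=\min_{\mathcal H}F,$$
$$\Psi(\nu)=\max_{0\le\tau\le2}\ \langle\nu,X_0\rangle-M\big(\|\nu-\tau G\|-\tau\varrho\big)_+,\qquad\nu\in\mathcal B.$$

**Proposition 3.3.** *Let $\mathcal S\subset\mathcal H$ and $\mathcal T\subset\mathcal B$ be deterministic sets, depending on $n$. Suppose that w.h.p. $F>\varphi+\zeta$ on $\mathcal S\cup\partial\mathcal H$ and $\Psi<\varphi-\zeta$ on $\mathcal T$. Then w.h.p. there is $\nu\in\mathcal B\setminus\mathcal T$ such that every solution of $(\mathcal P_*)$ satisfies*
$$X_*-X_0\in\mathcal H\setminus\mathcal S,\qquad\langle\nu,X_*\rangle=\|X_*\|_*,\qquad\big|\|X_*\|_*-\varphi\big|\le\zeta.$$

*Proof.* Consider
$$\mathcal L(H,\nu,\lambda)=\langle\nu,X_0+H\rangle-\langle\lambda,A(H)\rangle,\qquad\nu\in\mathcal B,\quad\|\lambda\|\le2,$$
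and put
$$F_A(H)=\max_{\nu,\lambda}\mathcal L=\|X_0+H\|_*+2\|A(H)\|,\qquad\Psi_A(\nu)=\max_\lambda\min_{H\in\mathcal H}\mathcal L.$$
Replacing $-\langle\lambda,A(H)\rangle$ by $\|H\|\langle h,\lambda\rangle-\|\lambda\|\langle G,H\rangle$ turns $F_A$ into $F$ and $\Psi_A$ into $\Psi$.

As a function of $(G,h)$, $\varphi$ is $2\sqrt2M$-Lipschitz. Its variance is therefore at most $8M^2/n=o(\zeta^2)$. We apply Theorem 3.1 three times: to $\mathcal L$ on $\mathcal H$, to $\mathcal L$ on the closure of $\mathcal S\cup\partial\mathcal H$, and to $-\mathcal L$ with outer variable $(\nu,\lambda)$ and $\nu\in\overline{\mathcal T}$. Only the first application needs convexity. This gives, w.h.p.,
$$\big|\min_{\mathcal H}F_A-\mathbb E\varphi\big|\le\frac\zeta4,\qquad\inf_{\mathcal S\cup\partial\mathcal H}F_A\ge\mathbb E\varphi+\frac\zeta2,\qquad\sup_{\mathcal T}\Psi_A\le\mathbb E\varphi-\frac\zeta2.$$
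Since $F_A$ is convex, all its global minimizers lie in $\mathcal H\setminus\mathcal S$.

By duality for $(\mathcal P_*)$, there is $\nu=A^*\lambda\in\mathcal B$ with $\langle\nu,X_0\rangle=\langle\nu,X_*\rangle=\|X_*\|_*$ for all solutions. As $m=o(pn)$, all singular values of $A$ are $(1+o(1))\sqrt p$. Since $\|\nu\|\le\sqrt p$, we get $\|\lambda\|\le2$. Hence, for every $H$,
$$F_A(H)\ge\mathcal L(H,\nu,\lambda)=\|X_*\|_*=F_A(X_*-X_0).$$
So $X_*-X_0$ minimizes $F_A$, and $\|X_*\|_*$ is within $\zeta/4$ of $\mathbb E\varphi$. Finally, $\Psi_A(\nu)\ge\|X_*\|_*$, which shows $\nu\notin\mathcal T$. $\square$

Next we describe the near-optimal points of the auxiliary problems.

**Proposition 3.4.** *W.h.p. there are $\hat\alpha=a+o(1)$ and $\theta=b_n-(1+o(1))\varepsilon_n$ with the following properties. The estimates are uniform in $H$ and $\nu$.*

*(a) $\varphi=\|S_\theta Y_{\hat\alpha}\|_*/\hat\alpha$.*

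*(b) If $F(H)\le\varphi+\zeta$, then $H\ne0$, $\alpha:=\varrho/\|H\|=a+o(1)$, and*
$$\|\alpha(X_0+H)-S_\theta Y_\alpha\|^2=O(\zeta).$$

*(c) If $\Psi(\nu)\ge\varphi-\zeta$, there is $\theta'=\theta+o(\varepsilon_n)$ with*
$$\|\theta'\nu-P_{\theta'}Y_{\hat\alpha}\|^2=O(\zeta).$$

*Proof.* **Step 1: a saddle point.** For $\theta=b_n-\omega\varepsilon_n$, put
$$W=S_\theta Y_\alpha-\alpha X_0=G-P_\theta Y_\alpha.$$
We have $\langle G,X_0\rangle=o(r)$ and $\langle P_\theta Y,S_\theta Y\rangle=\theta\|S_\theta Y\|_*$. Hence (2)–(4) give, uniformly,
$$\frac{\|W\|^2-\varrho^2}r\to[R]_\alpha-\delta,\qquad\frac{\langle P_\theta Y_\alpha,W\rangle}r\to b\big(d\,\omega^{5/2}-[D]_\alpha\big).$$
Consider the rectangle $|\alpha-a|\le\eta$, $\frac12\le\omega\le2$, with $\eta$ small. The first limit has opposite signs on the two $\alpha$-faces, and the second on the two $\omega$-faces. The left sides are continuous in $(\alpha,\omega)$, so by the Poincaré–Miranda theorem they have a common zero $(\hat\alpha,\hat\omega)$. It converges to $(a,1)$, the only common zero of the limits.

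From now on, $\theta$ and $W$ refer to this zero. Put $\hat Y=Y_{\hat\alpha}$, $\hat\nu=P_\theta\hat Y/\theta$ and $\hat H=W/\hat\alpha$. Then
$$G=\theta\hat\nu+W,\qquad\langle\hat\nu,W\rangle=0,\qquad\|W\|=\varrho,\qquad\langle G,\hat H\rangle=\varrho\|\hat H\|.$$
Let $J(H)=\theta\|X_0+H\|_*+\varrho\|H\|-\langle G,H\rangle$. Since $2\theta\ge1$, every $H$ satisfies
$$\theta F(H)\ge J(H)\ge\theta\langle\hat\nu,X_0\rangle+\varrho\|H\|-\langle W,H\rangle\ge\theta\langle\hat\nu,X_0\rangle.$$
Equality holds throughout at $\hat H$, because $X_0+\hat H=S_\theta\hat Y/\hat\alpha$. Also $\|\hat H\|=(\frac12+o(1))M$. Therefore
$$\varphi=\langle\hat\nu,X_0\rangle=\|X_0+\hat H\|_*.$$
This is (a). By (3), $\varphi\asymp r$.

**Step 2: the primal problem.** Define $J_\alpha$ by replacing $\varrho\|H\|$ in $J$ with $(\varrho^2+\alpha^2\|H\|^2)/(2\alpha)$. Then $J_\alpha\ge J$, with equality when $\alpha\|H\|=\varrho$.

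The function $J_\alpha$ is $\alpha$-strongly convex. Completing the square shows that it is minimal at $\alpha(X_0+H)=S_\theta Y_\alpha$, with value
$$L(\alpha)=\frac{\varrho^2+\|Y_\alpha\|^2-\|G\|^2-\|S_\theta Y_\alpha\|^2}{2\alpha}.$$
By Step 1, $L(\alpha)\ge\theta\varphi=L(\hat\alpha)$. For $H\neq0$ and $\alpha=\varrho/\|H\|$, we obtain
$$\theta F(H)\ge L(\alpha)+\frac1{2\alpha}\|\alpha(X_0+H)-S_\theta Y_\alpha\|^2.\tag6$$

By (2), $L(\alpha)/r$ converges locally uniformly to
$$\ell(\alpha)=\frac{\delta+[x^2-s^2]_\alpha}{2\alpha},\qquad\text{and}\qquad\ell'(\alpha)=\frac{[R]_\alpha-\delta}{2\alpha^2}.$$
So $\ell$ has a strict minimum at $a$. By (6), for each small fixed $\eta$ the set $\{F\le\varphi+\zeta\}$ misses the two spheres $\|H\|=\varrho/(a\pm\eta)$. This set is convex and contains $\hat H$, so it lies between them. Thus $\alpha=a+o(1)$. Now (6) and $L(\alpha)\ge\theta\varphi$ give (b).

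**Step 3: the dual problem.** Let $\Psi(\nu)\ge\varphi-\zeta$. Choose a maximizing $\tau$, and put $e=(\|\nu-\tau G\|-\tau\varrho)_+$. Then
$$\varphi-\zeta+Me\le\langle\nu,X_0\rangle=\langle\nu,X_0+\hat H\rangle-\tau\langle G,\hat H\rangle-\langle\nu-\tau G,\hat H\rangle\le\varphi+e\|\hat H\|.$$
Hence $e=O(\zeta/\sqrt r)$. Moreover,
$$\varphi-\zeta\le\langle\nu,X_0\rangle\le\tau\langle G,X_0\rangle+(\tau\varrho+e)\|X_0\|=O(\tau r+\zeta),$$
so $\tau$ is bounded away from zero. Put $\theta'=1/\tau$ and $Z=\theta'\nu$. Then $\|G-Z\|^2\le\varrho^2+O(\zeta)$.

Let $f(z)=\|S_z\hat Y\|^2$. By (a), $f'(\theta)=-2\hat\alpha\varphi$. Expand
$$\|\hat Y-Z\|^2=\hat\alpha^2\|X_0\|^2+2\hat\alpha\langle G,X_0\rangle-2\hat\alpha\theta'\langle\nu,X_0\rangle+\|G-Z\|^2.$$
The same identity with $\theta\hat\nu$ in place of $Z$ has left side $f(\theta)$. Subtracting gives
$$\|\hat Y-Z\|^2\le f(\theta)+f'(\theta)(\theta'-\theta)+O(\zeta).$$
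On the other hand, $Z\in\theta'\mathcal B$, so the projection inequality gives
$$\|\hat Y-Z\|^2\ge f(\theta')+\|Z-P_{\theta'}\hat Y\|^2.$$
Together,
$$\big(f(\theta')-f(\theta)-f'(\theta)(\theta'-\theta)\big)+\|Z-P_{\theta'}\hat Y\|^2\le O(\zeta).\tag7$$

The function $f$ is convex and $C^1$, with $f''(z)=2\,\#\{j:\sigma_j(\hat Y)>z\}$ almost everywhere. By (1) and $2^{-3/2}>1/3$, this count is at least $k_n/3$ for $z\le\theta+\varepsilon_n/2$. The first term in (7) is therefore at least
$$\frac{k_n}3\min\{|\theta'-\theta|,\varepsilon_n/2\}^2.$$
By (5), $\theta'-\theta=o(\varepsilon_n)$, and (c) follows. $\square$

*Proof of Theorem 3.2.* First let $X=X_0+H$ with $F(H)\le\varphi+\zeta$. By Proposition 3.4(b), $\|H\|^2/r\to\delta/a^2$. In particular, $H\notin\partial\mathcal H$. Mirsky's inequality and (5) give
$$\sum_j\big(\alpha\sigma_j(X)-(\sigma_j(Y_\alpha)-\theta)_+\big)^2=o(k_n\varepsilon_n^2).\tag8$$
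Together with (2), this gives the second limit in (i) for $X$.

By (1), the subtracted term in (8) is $(1-t^{2/3}+o(1))\varepsilon_n$ at $j=\lceil tk_n\rceil$, for $t\in(0,1)$. Suppose $\alpha\sigma_j(X)$ differed from it by a fixed multiple of $\varepsilon_n$. By monotonicity, a difference of that order would persist over a fixed multiple of $k_n$ indices, contradicting (8). So $X$ has the profile in (ii).

Next let $\Psi(\nu)\ge\varphi-\zeta$, and suppose that $\nu$ has at least $(1+2\eta)k_n$ singular values equal to one. For $(1+\eta)k_n\le j\le(1+2\eta)k_n$, (1) gives
$$\sigma_j(\theta'\nu)-\sigma_j(P_{\theta'}\hat Y)\ge\big((1+\eta)^{2/3}-1-o(1)\big)\varepsilon_n.$$
By Mirsky's inequality and (5), this contradicts Proposition 3.4(c). So at most $(1+o(1))k_n$ singular values of $\nu$ equal one.

In the setting of (iii) we have $\zeta\to0$, and Proposition 3.4 implies
$$\|aX-S_bY_a\|_{2\to2}\to0,\qquad\|b\nu-P_bY_a\|_{2\to2}\to0.$$
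By Lemma 2.4(a), $X$ satisfies the second limit in (iii). By the same lemma and the stability of a separated singular pair, $\operatorname{ov}_i(X)\ge s'(a\sigma_i)-o(1)$. By Lemma 2.4(b), every unit pair with $\langle u,\nu v\rangle=1$ has overlap at most $s'(a\sigma_i)+o(1)$.

The conclusions we have reached about the singular values and overlaps of $X$ and $\nu$, and about $\|X-X_0\|$, do not involve $G$ or $h$. Fix $t$ and a tolerance. Let $\mathcal S$ and $\mathcal T$ be the deterministic sets of $H$ and $\nu$ which violate one of these conclusions by more than the tolerance. Proposition 3.3 applies. It shows that every $X_*$ has the properties found for $X$, and that some $\nu$ with the properties found above satisfies $\langle\nu,X_*\rangle=\|X_*\|_*$.

This equality forces $\nu v=u$ for every singular pair $(u,v)$ of $X_*$ with nonzero singular value. The upper bounds on $\operatorname{rank}X_*$ and $\operatorname{ov}_i(X_*)$ follow. The lower bound on the rank follows from the profile, by letting $t\uparrow1$. The limit of $\|X_*\|_*/r$ follows from Propositions 3.3 and 3.4(a), and (3). $\square$

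Three comments are in order.

- For a fixed spectrum, the singular values of $X_*$ whose indices satisfy $a\sigma_j\le\beta^{1/4}$ have total $d/a+o(1)$. The sum of their squares tends to zero.
- The exponent has a simple heuristic explanation. In $F$, spreading unit nuclear norm over the top $K$ singular directions of $G$ loses about $(K/n)^{2/3}$ in correlation with $G$, and adds $1/K$ to $\|H\|^2$. These costs balance at $K\asymp n^{2/5}$.
- The theorem does not cover the critical window around the exact recovery threshold, or measurements which are not Gaussian.

## 4 Applications

### 4.1 The Threshold for a Single Atom

For $\rho\in[0,1)$, let $x_\rho\ge\beta^{1/4}$ solve $s'(x_\rho)=\rho$. For square matrices, $x_\rho=(1-\rho)^{-1/2}$.

**Corollary 4.1.** *In the setting of Theorem 3.2(iii), the limit of $\operatorname{ov}_i(X_*)$ exceeds $\rho$ if and only if*
$$\lim\frac mn>\sum_jR\Big(x_\rho\frac{\sigma_j}{\sigma_i}\Big).$$

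*Proof.* By Lemma 2.1, both statements are equivalent to $a\sigma_i>x_\rho$. $\square$

In particular, the leading atom becomes visible at $m\sim\sqrt{pn}\,\|X_0\|^2/\sigma_1^2$. For a weaker atom, each stronger one adds at most $\delta_cn$ measurements, however large it is.

The SVD is not the only atomic decomposition. The guarantee in [11] applies to all of them, so we also record the worst case.

**Corollary 4.2.** *In the same setting, take the largest overlap within an atomic decomposition of $X_*$, and minimize it over all such decompositions. The result tends to $(ss')(a\sigma_i)/([s]_a+d)$.*

*Proof.* Put $c=\langle X_*,u_iv_i^T\rangle/\|X_*\|_*$. By averaging, every decomposition contains an atom of overlap at least $|c|$.

For the converse, write the reduced SVD as $X_*=U\Sigma V^T$, and let $B$ be the symmetric part of $\Sigma^{1/2}U^Tu_iv_i^TV\Sigma^{1/2}$. Then $B-c\Sigma$ has trace zero, so its diagonal vanishes in some orthonormal basis $(w_l)$. The matrices $(U\Sigma^{1/2}w_l)(V\Sigma^{1/2}w_l)^T$ sum to $X_*$, and their norms sum to $\|X_*\|_*$. After normalization, each has overlap $|c|$. Now apply Theorem 3.2. $\square$

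### 4.2 Comparison with Soft Certificates

Let $X_0=u_1v_1^T$. The soft certificate of [11, Section 4.3] is a matrix $\nu\in\operatorname{ran}A^*$ with
$$1\le\langle\nu,X_0\rangle\le\gamma,\qquad\|\nu-\langle\nu,X_0\rangle X_0\|_{2\to2}\le1-t$$
for some $t\in(0,1]$. It guarantees overlap $t/\gamma$.

**Proposition 4.3.** *If $m/n\to\delta\in(0,\infty)$, the best overlap guaranteed by a soft certificate, taken as zero if there is none, tends to $(1-b/\sqrt\delta)_+$.*

*Proof.* We may take $X_0=e_1e_1^T$. Put $g=A(X_0)$ and $B(\lambda)=A^*\lambda-\langle g,\lambda\rangle X_0$. Then $\|g\|^2\to\delta$, and the map $B$ is independent of $g$. For a fixed unit $\lambda$, $B(\lambda)$ is distributed as $G$ with one entry set to zero.

The choice $\lambda=g/\|g\|^2$ allows $\gamma=1$ and gives $\|B(\lambda)\|_{2\to2}\to b/\sqrt\delta$. This proves the lower bound.

For the upper bound, fix a small $\eta>0$ and let $f(\lambda)=\|S_{b-\eta}B(\lambda)\|$. For a fixed unit $\lambda$, the Marchenko–Pastur law and Gaussian concentration give $f(\lambda)\ge c\sqrt n$, except with probability $e^{-c'n^2}$. W.h.p., $f$ is $2\sqrt n$-Lipschitz. A union bound over a $(c/4)$-net, of size $e^{O(n)}$, shows that $f>0$ on the whole sphere. Thus $\|B(\lambda)\|_{2\to2}\ge(b-\eta)\|\lambda\|$ for all $\lambda$. Every certificate $A^*\lambda$ has $\|\lambda\|\ge1/\|g\|$, so $t/\gamma\le1-(b-\eta)/\|g\|$. $\square$

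For square matrices of rank one, the limiting formulas take the following values.

| $m/n$ | 1 | 2 | 3 | 4 | 5 | $\uparrow6$ |
|---|---|---|---|---|---|---|
| Overlap in the SVD | 0 | 0.56 | 0.80 | 0.92 | 0.98 | 1 |
| Overlap in the worst decomposition | 0 | 0.09 | 0.28 | 0.51 | 0.75 | 1 |
| Certified overlap | 0 | 0 | 0 | 0 | 0.11 | 0.18 |
| $\operatorname{rank}X_*/n^{2/5}$ | 0.81 | 1.15 | 1.37 | 1.56 | 1.72 | 1.86 |

### 4.3 Reading the Error from the Solution

The parameter $a$ depends on the unknown signal, but the spurious atoms reveal it.

**Corollary 4.4.** *Under Assumption 2.2, let $K=\operatorname{rank}X_*$ and*
$$\tilde a=\frac{1-2^{-2/3}}{\sigma_{\lceil K/2\rceil}(X_*)}\Big(\frac{3K}{2\kappa n}\Big)^{2/3}.$$
*Then $\tilde a\to a$, and $\|X_*-X_0\|=(1+o(1))\sqrt{m/n}\,/\,\tilde a$.*

*Proof.* By Theorem 3.2(ii), $(3K/(2\kappa n))^{2/3}\sim\varepsilon_n$. By the profile and monotonicity, $\sigma_{\lceil K/2\rceil}(X_*)\sim(1-2^{-2/3})\varepsilon_n/a$. The last claim follows from Theorem 3.2(i). $\square$

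For a visible atom in the setting of Theorem 3.2(iii), let $\tilde x$ solve $s(\tilde x)=\tilde a\,\sigma_i(X_*)$. Then $\tilde x/\tilde a$ and $s'(\tilde x)$ are consistent estimates of $\sigma_i$ and of the overlap.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

For $x\le\beta^{1/4}$, we have $R=x^2$ and $D=x^2/b$. Now let $x>\beta^{1/4}$. Differentiating $y^2$ gives $yy'=x-\beta/x^3$, and hence
$$1-y'^2=\frac{1+\beta+3\beta/x^2-\beta^2/x^6}{y^2}\ge\frac{1+\beta}{y^2},\qquad yy''=1-y'^2+\frac{3\beta}{x^4}>0.$$
Since $y(\beta^{1/4})=b$, the claims about $s$ follow. Substitution yields
$$R=\delta_c+\frac{3\beta}{x^2}-\frac{2b}y\Big(1+\beta+\frac{2\beta}{x^2}\Big),\qquad bD=b^2+\frac\beta{x^2}-\frac by\Big(1+\beta+\frac{2\beta}{x^2}\Big).$$
So $R\to\delta_c$ at infinity. Since $y\ge b$, also $bD\ge2\sqrt\beta-\beta/x^2>0$.

It remains to show that
$$R'=\frac{2x}y\Big(b(1-y'^2)-\frac{3\beta s}{x^4}\Big)$$
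is positive. Put $w=x^2/\sqrt\beta>1$. Since $\sqrt\beta\le b^2/4$,
$$y^2=b^2+\sqrt\beta\,\frac{(w-1)^2}w\le b^2\frac{(w+1)^2}{4w}.$$
Thus $y\le b\sqrt w$ and $s\le b(\sqrt w-1)/2\le bw/8$. With $1+\beta\ge b^2/2$, we obtain
$$b(1-y'^2)\ge\frac b{2w}>\frac{3b}{8w}\ge\frac{3\beta s}{x^4}.\qquad\square$$

### 5.2 Proof of Lemma 2.3

**Step 1: the edge.** Consider the Marchenko–Pastur law of singular values with ratio $p/n$, and let $\gamma_j$ be the point above which it has mass $j/p$. Eigenvalue rigidity [5, Theorem 2.10] implies that w.h.p.
$$|\sigma_j(G)-\gamma_j|\le n^{-3/5}=o(\varepsilon_n)\qquad\text{for all }j\le p/2.$$
The density of this law at $b_n-z$, multiplied by $p$, is $(\kappa+o(1))n\sqrt z$ as $z\downarrow0$ and $n\to\infty$. This proves (1) for $G$, and also $\sigma_1(G)=b_n+o(\varepsilon_n)$.

Fix $\eta>0$ and let $l=\lceil\eta k_n\rceil$. Since $l/r\to\infty$, Assumption 2.2 gives
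$$l\sigma_l\le2\sum_{j\ge l/2}\sigma_j=o(r).$$
Hence $\sigma_l=o(\varepsilon_n)$. For $j>l$, Weyl's inequalities give
$$\sigma_{j+l}(G)-\alpha\sigma_l\le\sigma_j(Y_\alpha)\le\sigma_{j-l}(G)+\alpha\sigma_l.$$
Letting $\eta\downarrow0$ proves (1).

**Step 2: the outliers.** Suppose for now that $X_0=U\Sigma V^T$ has rank at most $N=Cr$, with $C$ fixed and $\Sigma$ of size $N\times N$. We follow the resolvent argument of [4], allowing $N=o(n)$. Put
$$\mathbf G=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad Q=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad\Lambda=\alpha\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad\Gamma(z)=Q^T(z-\mathbf G)^{-1}Q.$$
The positive eigenvalues of $\mathbf Y=\mathbf G+Q\Lambda Q^T$ are the nonzero singular values of $Y_\alpha$.

Fix $z>b$, or $z$ non-real. Let $g_1(z)$ and $g_2(z)$ be the limits of the normalized traces of the two diagonal blocks of $(z-\mathbf G)^{-1}$. By rotation invariance, we may condition on $G$ and take $U,V$ independent and uniform. By concentration on the sphere, a fixed unit quadratic form of $\Gamma(z)$ then deviates from its mean by a fixed amount with probability $O(e^{-cn})$. A net of size $9^{2N}=e^{o(n)}$ gives
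$$\|\Gamma(z)-\operatorname{diag}(g_1(z)I_N,\,g_2(z)I_N)\|_{2\to2}\to0.\tag9$$

For the Marchenko–Pastur law, $g_1$ and $g_2$ are bounded near $b$, and $T=g_1g_2$ satisfies (see [4])
$$z^2=1+\beta+\beta T+1/T.\tag{10}$$
On $(b,\infty)$, $T$ decreases from $\beta^{-1/2}$ to $0$. In particular, $T(y(x))=x^{-2}$.

For $z>\sigma_1(G)$, conjugate $z-\mathbf Y$ by $(z-\mathbf G)^{-1/2}$. This shows that $\mathbf Y$ has as many eigenvalues above $z$ as $\Gamma^{1/2}\Lambda\Gamma^{1/2}$ has above one. By (9), the eigenvalues of the latter matrix are $\pm\alpha\sigma_j\sqrt{T(z)}+o(1)$, uniformly in $j$ and $\alpha$. Apply this on a fine finite grid of values $z>b$, and use $\sigma_N(Y_\alpha)\ge b-o(1)$, which follows from (1). The result is
$$\max_{j\le N}|\sigma_j(Y_\alpha)-b-s(\alpha\sigma_j)|\to0.\tag{11}$$

**Step 3: summation.** For $j>N$, we have $\sigma_j(Y_\alpha)\le\sigma_1(G)$, so $(\sigma_j(Y_\alpha)-\theta)_+=O(\varepsilon_n)$. By (1) and monotonicity,
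$$\sum_{j>N}(\sigma_j(Y_\alpha)-\theta)_+=k_n\varepsilon_n\Big(\int_0^\infty(\omega-t^{2/3})_+\,dt+o(1)\Big)=r\big(d\,\omega^{5/2}+o(1)\big).$$
The corresponding sum of squares is $O(r\varepsilon_n)=o(r)$. Together with (11), this proves (2) and (3) for rank at most $Cr$.

For general $X_0$, truncate the SVD after $Cr$ terms. The nuclear norm and the squared Frobenius norm of the remainder, divided by $r$, tend to zero as $n\to\infty$ and then $C\to\infty$. Mirsky's inequality now gives (2) and (3) in general.

Finally, $\alpha\mapsto\frac12\|S_\theta Y_\alpha\|^2=\frac12\operatorname{dist}(Y_\alpha,\theta\mathcal B)^2$ is convex, with derivative $\langle S_\theta Y_\alpha,X_0\rangle$. After division by $r$, it converges locally uniformly to the $C^1$ function $\frac12[s^2]_\alpha$, by (2). By convexity, the derivatives converge locally uniformly as well, and uniformly in $\omega$. This is (4). $\square$

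### 5.3 Proof of Lemma 2.4

First let $X_0$ have fixed finite rank. Put $x_j=a\sigma_j$, and let $(\tilde u_j,\tilde v_j)$ be the singular pairs of $Y_a$. We use the following result of [4]. If $x_j>\beta^{1/4}$ and $j\ne i$, then $\langle\tilde u_j,u_i\rangle$ and $\langle\tilde v_j,v_i\rangle$ tend to zero. If $x_i>\beta^{1/4}$, then
$$\langle\tilde u_i,u_i\rangle^2\to\frac{x_i^4-\beta}{x_i^2(x_i^2+\beta)},\qquad\langle\tilde v_i,v_i\rangle^2\to\frac{x_i^4-\beta}{x_i^2(x_i^2+1)}.$$
The product of these limits is $s'(x_i)^2$. Together with (11), this proves (a).

For (b), we must also control the singular vectors near the edge. The resolvent identity gives
$$Q^T(z-\mathbf Y)^{-1}Q=(I-\Gamma\Lambda)^{-1}\Gamma.$$
By (9), its diagonal entries belonging to $(u_i,0)$ and $(0,v_i)$ tend to $g_1/(1-x_i^2T)$ and $g_2/(1-x_i^2T)$.

Take $z=b+\mathrm i\xi$, with $\xi>0$ small and fixed. Equation (10) reads $z^2-b^2=(1-\sqrt\beta\,T)^2/T$. Hence $|1-x_i^2T(z)|\ge c\sqrt\xi$, including in the critical case $x_i=\beta^{1/4}$. The mass of a spectral measure on $[b-\xi,b+\xi]$ is at most $2\xi$ times the modulus of its Stieltjes transform at $z$. So both $(u_i,0)$ and $(0,v_i)$ have spectral mass $O(\sqrt\xi)$ on this interval.

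Now suppose that $\langle u,(P_bY_a)v\rangle\ge b-2\xi^2$. Then $(u,v)/\sqrt2$ has spectral mass at most $2\xi$ below $b-\xi$. For small $\xi$, the eigenvalues above $b+\xi$ are exactly the outliers. Splitting the spectrum into these three parts, we find a number $c_i$ with $|c_i|\le1$ and
$$\langle u,u_i\rangle=c_i\langle\tilde u_i,u_i\rangle+O(\xi^{1/4}),\qquad\langle v,v_i\rangle=c_i\langle\tilde v_i,v_i\rangle+O(\xi^{1/4}).$$
Here $c_i=0$ if $x_i\le\beta^{1/4}$. The overlap is therefore at most $s'(x_i)+O(\xi^{1/4})$, with a constant independent of the rank.

For an infinite spectrum, first choose $\xi$. Then truncate $X_0$ beyond the index $i$ and all outliers, so that the remainder has Frobenius norm below $\xi^2/a$. This changes $P_bY_a$ and $S_bY_a$ by at most $\xi^2$. Part (b) follows with $\eta'=\xi^2$, and part (a) follows by letting $\xi\downarrow0$. $\square$
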